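\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\calclayout

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title[Multiscale Linear-Quadratic Control by Comparison]
{Multiscale Linear-Quadratic Control with Multiplicative Noise:
a Short Proof and the Sharp Rate}
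\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the finite-horizon slow-fast linear-quadratic problem of Goldys,
Tessitore, Yang and Zhou under their assumptions: constant coefficients,
positive definite weights and an $L^2$-stable fast subsystem. We give short,
self-contained proofs that the reduced differential-algebraic Riccati equation
has a stabilising solution, and that this solution and a boundary layer
approximate the solution of the full Riccati equation. A comparison of running
costs replaces the Tikhonov theorem. The error $O(\epsilon)$ stated in their
main theorem is false in general, as a scalar example shows. We identify the
missing term of order $\sqrt\epsilon$ and prove that the remainder is then
$O(\epsilon)$, which gives their statement in every case where it is true.
Their reduced feedback is $O(\epsilon)$-optimal whether or not this term
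vanishes.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the minimisation of a quadratic cost on a finite interval
$[0,T]$, when a slow state $X_1$ and a fast state $X_2$ evolve according to
\begin{equation}\label{states}
\begin{cases}
dX_1=a_1(X,u)\,dt+\sigma_1(X,u)\,dW,\\
dX_2=\frac1\epsilon\,a_2(X,u)\,dt+\frac1{\sqrt\epsilon}\,\sigma_2(X,u)\,dW,\\
X(0)=x=(x_1,x_2).
\end{cases}
\end{equation}
Here $X=(X_1,X_2)$, $u$ is the control, $W$ is a scalar Brownian motion, and
\[
a_i(x,u)=A_{i1}x_1+A_{i2}x_2+B_iu,\qquad
\sigma_i(x,u)=C_{i1}x_1+C_{i2}x_2+D_iu .
\]
We assume throughout that the cost is positive definite and that the
uncontrolled fast subsystem is $L^2$-stable (Assumption~\ref{ass}). The aim is
to describe the Riccati equation, the value function and a nearly optimal
feedback for small $\epsilon$, using equations that do not contain $\epsilon$.

For deterministic systems this programme goes back to Sannuti and Kokotovi\'c
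\cite{SK} and to Yackel and Kokotovi\'c \cite{YK}. Dragan, Mukaidani and Shi
\cite{DMS} carried it out with state- and control-dependent noise on an
infinite horizon. The finite-horizon problem was treated by Goldys, Tessitore,
Yang and Zhou \cite{GTYZ}, and we know of no later proof of their results.
Their argument has three stages. A matrix computation turns the
\emph{reduced system}, obtained by putting $\epsilon=0$ in the rescaled Riccati
equation, into a coupled differential-algebraic Riccati equation (DARE). The
DARE is then solved by a monotone iteration of Lyapunov equations. Finally the
Tikhonov theorem is applied. Their main theorem \cite[Theorem~6.2]{GTYZ}
asserts that, in the notation introduced below and with $s=T-t$,
\begin{equation}\label{claim}
p^\epsilon(s)=\bar p(s)+\hat p(s/\epsilon)+O(\epsilon)
\quad\text{uniformly on }[0,T],
\end{equation}
where $p^\epsilon$ is the rescaled Riccati solution, $\bar p$ solves the
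reduced system and $\hat p$ is a boundary layer.

This statement needs a correction. The two states share one Brownian motion, so
the rescaled equation contains $\sqrt\epsilon$, whereas the $O(\epsilon)$ form
of the Tikhonov theorem requires differentiability in $\epsilon$ at zero.
Example~\ref{example} shows that \eqref{claim} can fail, and with it the
$O(\epsilon)$ estimate of the value function in \cite[Theorem~7.4]{GTYZ}.
Under the same assumptions we prove in Theorem~\ref{main} that
\begin{equation}\label{expansion}
p^\epsilon(s)=\bar p(s)+\hat p(s/\epsilon)
+\sqrt\epsilon\,\bigl[\bar q(s)+\hat q(s/\epsilon)\bigr]+O(\epsilon)
\quad\text{uniformly on }[0,T],
\end{equation}
where the correctors $\bar q$ and $\hat q$ solve linear equations. Thus
\eqref{claim} holds precisely when the correctors vanish. Otherwise its error
has exact order $\sqrt\epsilon$. The solvability of the DARE and the
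$O(\epsilon)$-optimality of the reduced feedback
\cite[Theorems~5.3 and~7.3]{GTYZ} need no correction, and we prove both.

Each of the three stages becomes short once the Riccati operator is kept in the
form of a minimum. First, the off-diagonal block of $\bar p$ is a Lagrange
multiplier for the constraint $a_2=0$, so it can be eliminated without
computation. Second, the resulting constrained minimum shows that the slow
block stays non-negative and grows at most exponentially, so no iteration is
needed. Third, an approximate solution of the Riccati equation is the exact
solution for a perturbed running cost. As the cost is positive definite, a
residual of size $\theta$ changes the value by a factor $1+O(\theta)$, however
fast the dynamics are. This controls the diagonal blocks of the error, and a
linear equation controls the remaining block. We use only It\^o calculus for
linear equations, the implicit function theorem and elementary facts about
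ordinary differential equations.

Several ingredients are borrowed. The rescaling, the reduced system, the
boundary-layer problem and the plan of solving the fast algebraic equation
first are as in \cite{GTYZ}, which follows \cite{DMS} for the reduction.
Completion of squares is classical \cite[Chapter~6]{YZ}. Bounding a value
function by scaling the running cost is the idea of relaxed dynamic
programming, due to Lincoln and Rantzer \cite{LR}. Gaubert and Qu \cite{GQ}
obtain exponential convergence of generalised Riccati flows by comparison with
multiples of an equilibrium, and Lemma~\ref{fast} uses a variant of this.
Treating $a_2=0$ as a constraint is the descriptor-system view of the
deterministic theory \cite{WSZ}. The form of \eqref{expansion} comes from the
boundary function method \cite{VBK}. Expansions in $\sqrt\epsilon$ for
portfolio problems are justified through sub- and supersolutions in
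\cite{FHS}.

Section~\ref{sec:form} sets up the problem and proves the comparison lemma.
Section~\ref{sec:sing} introduces the full and reduced systems. The latter is
identified with the DARE in Section~\ref{sec:equiv} and solved in
Section~\ref{sec:well}. Section~\ref{sec:conv} contains the main theorem and
the counterexample, and Section~\ref{sec:control} returns to the control
problem.

\section{Mathematical formulation}\label{sec:form}

\subsection{Notation}
We write $\Sym^m$ for the symmetric $m\times m$ matrices with their usual
order, $\Sym^m_+$ for the non-negative ones, $M^*$ for the transpose and $|M|$
for the operator norm. We put $|v|_\Delta^2=\ip{\Delta v}{v}$. A linear map is
\emph{Hurwitz} if all its eigenvalues have negative real parts. The positive
constants $K,c,\gamma$ and those implied by $O(\cdot)$ may change from line to
line. Unless stated otherwise, they depend only on $T$ and the coefficient
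matrices. Controls are square-integrable $\R^k$-valued processes, predictable
for the augmented filtration of $W$.

\subsection{The control problem}
In \eqref{states}, let $X_i$ take values in $\R^{n_i}$, let $n=n_1+n_2$, and let
all matrices be constant. For $Q\in\Sym^n$ and $R\in\Sym^k$ put
$\ell(x,u)=\ip{Qx}{x}+\ip{Ru}{u}$ and
\[
J^\epsilon(x;u)=\frac12\,\E\int_0^T\ell(X,u)\,dt,\qquad
V^\epsilon(x)=\inf_uJ^\epsilon(x;u).
\]

\begin{assumption}\label{ass}
The matrices $Q$ and $R$ are positive definite. The pair $[A_{22},C_{22}]$ is
$L^2$-stable: for every $\xi(0)\in\R^{n_2}$, the solution of
$d\xi=A_{22}\xi\,dt+C_{22}\xi\,dW$ satisfies
$\E\int_0^\infty|\xi|^2dt<\infty$.
\end{assumption}

This is Assumption~2.1 of \cite{GTYZ}. The invertibility of $A_{22}$, also
listed there, follows because $e^{tA_{22}}\xi(0)=\E\xi(t)$ is square
integrable. We fix $\lambda,\rho>0$ so small that
\begin{equation}\label{coercive}
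\ell+\ip{\pi\sigma_1}{\sigma_1}\ge\lambda(|x|^2+|u|^2)
\quad\text{for all }\pi\in\cU:=\{\pi\in\Sym^{n_1}:\pi>-\rho I\}.
\end{equation}

\subsection{A comparison lemma}\label{sec:comp}
We shall apply the next lemma both to \eqref{states} and to its fast subsystem.
In this subsection only, consider any equation
$dX=a(X,u)\,dt+\sigma(X,u)\,dW$, $X(0)=x\in\R^m$, with $a,\sigma$ linear, and
any quadratic form $\ell\ge\lambda(|x|^2+|u|^2)$.

Call $P\in\Sym^m$ \emph{regular} if the $u$-block $\Delta_P$ of the quadratic
form on the left of \eqref{square} below is positive definite. The regular
matrices form an open convex set containing $\Sym^m_+$. On this set,
completing the square in $u$ defines smooth functions $\cR(P)$ and $F_P$ by
\begin{equation}\label{square}
\ell+2\ip{Px}{a}+\ip{P\sigma}{\sigma}
=\ip{\cR(P)x}{x}+|u-F_Px|^2_{\Delta_P}.
\end{equation}
The Riccati operator $\cR$ is concave, since $\ip{\cR(P)x}{x}$ is a minimum
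over $u$ of affine functions of $P$.

\begin{lemma}\label{comparison}
The equation $\dot P=\cR(P)$, $P(0)=0$, has a unique solution on $[0,\infty)$,
and
\begin{equation}\label{value}
\ip{P(s)x}{x}=\min_u\E\int_0^s\ell(X,u)\,dt .
\end{equation}
Let $\tilde P$ be a $C^1$ curve of regular matrices on an interval $[0,s_0]$,
with residual $r=d\tilde P/ds-\cR(\tilde P)$. On this interval:
\begin{enumerate}
\item If $\tilde P(0)\ge0$ and $r\ge0$, then $\tilde P\ge P$. If
$\tilde P(0)\le0$ and $r\le0$, then $\tilde P\le P$.
\item If $\tilde P(0)=0$ and $|r|\le\lambda\theta$ with $0\le\theta\le1$, then
$(1-\theta)P\le\tilde P\le(1+\theta)P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\ip{\tilde P(s-t)X(t)}{X(t)}$ and use
\eqref{square}. The stochastic integral has mean zero because $u$ and
$\sup_{t\le s}|X(t)|$ are square integrable. Hence
\begin{multline}\label{ito}
\E\Bigl[\ip{\tilde P(0)X(s)}{X(s)}
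+\int_0^s\bigl(\ell(X,u)+\ip{r(s-t)X}{X}\bigr)dt\Bigr]\\
=\ip{\tilde P(s)x}{x}
+\E\int_0^s\bigl|u-F_{\tilde P(s-t)}X\bigr|^2_{\Delta_{\tilde P(s-t)}}dt .
\end{multline}
The last term vanishes for a bounded linear feedback. So
$\ip{\tilde P(s)x}{x}$ is the minimum of the left side over $u$.

Taking for $\tilde P$ the maximal solution $P$ gives \eqref{value}. Thus $P$
lies between $0$ and the cost of $u=0$. On bounded intervals it stays in a
compact set of regular matrices, so it is global. Now (1) and (2) follow by
comparing the left side of \eqref{ito} with \eqref{value}, using
$|\ip{rx}{x}|\le\theta\ell(x,u)$ for (2).
\end{proof}

The bound in (2) does not involve $a$ or $\sigma$. For \eqref{states} it is
therefore uniform in $\epsilon$.

\section{The singularly perturbed Riccati equation}\label{sec:sing}

Let $P^\epsilon(s)$ be the solution given by Lemma~\ref{comparison} for
\eqref{states}. Here $s=T-t$ is the remaining time, so
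$V^\epsilon(x)=\frac12\ip{P^\epsilon(T)x}{x}$. Put $\delta=\sqrt\epsilon$ and
define $p^\epsilon$ by $P^\epsilon=\Pi_\epsilon p^\epsilon$, where
\[
\Pi_\epsilon p=\begin{pmatrix}p_{11}&\epsilon p_{12}\\
\epsilon p_{12}^*&\epsilon p_{22}\end{pmatrix}
\qquad\text{for}\qquad
p=\begin{pmatrix}p_{11}&p_{12}\\p_{12}^*&p_{22}\end{pmatrix}\in\Sym^n .
\]
We call $p_{11}$ the slow block and $p_{12},p_{22}$ the fast blocks. At
$P=\Pi_\epsilon p$, the left side of \eqref{square} for the system
\eqref{states} is
\begin{equation}\label{H}
\begin{split}
H={}&\ell+2\ip{p_{11}x_1+\delta^2p_{12}x_2}{a_1}
+2\ip{p_{12}^*x_1+p_{22}x_2}{a_2}\\
&+\ip{p_{11}\sigma_1}{\sigma_1}+2\delta\ip{\sigma_1}{p_{12}\sigma_2}
+\ip{p_{22}\sigma_2}{\sigma_2}.
\end{split}
\end{equation}
This expression makes sense for every real $\delta$. Let $\Delta(p,\delta)$ be
its $u$-block, so that $\Delta(p,0)=R+D_1^*p_{11}D_1+D_2^*p_{22}D_2$. Wherever
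$\Delta>0$ we have
\begin{equation}\label{HG}
H=\ip{G(p,\delta)x}{x}+|u-F(p,\delta)x|^2_{\Delta(p,\delta)},
\end{equation}
with $G\in\Sym^n$ and $F=(F_1\ F_2)$ smooth in $(p,\delta)$. The blocks
$G_{11},G_{12},G_{22}$ are the functions $f,g_1,g_2$ of \cite{GTYZ}. The
\emph{full system} and the \emph{reduced system} are, respectively,
\begin{align}
\Pi_\epsilon\dot p^\epsilon&=G(p^\epsilon,\delta),
&p^\epsilon(0)&=0,\label{full}\\
\Pi_0\dot{\bar p}&=G(\bar p,0),
&\bar p_{11}(0)&=0.\label{reduced}
\end{align}

We record the structure of $G$ at $\delta=0$. Setting $x_1=0$ in \eqref{H}
shows that $\Delta$, $F_2$ and $G_{22}$ do not depend on $p_{12}$ there.
Neither do
\[
M=A_{22}+B_2F_2,\qquad N=C_{22}+D_2F_2,\qquad
\cL Z=M^*Z+ZM+N^*ZN\quad(Z\in\Sym^{n_2}),
\]
which we always evaluate at $\delta=0$. By \eqref{HG}, a first derivative of
$\ip{Gx}{x}$ in $(p,\delta)$ equals the same derivative of $H$, evaluated
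afterwards at $u=Fx$. Differentiating \eqref{H} in $p_{12}$, in $p_{22}$ and
in $\delta$ therefore gives
\begin{gather}
G_{12}(p,0)=p_{12}M+b,\qquad
\partial_{p_{22}}G_{22}(p,0)=\cL,\label{structure}\\
\ip{\partial_\delta G(p,0)x}{x}
=2\ip{\sigma_1}{p_{12}\sigma_2}\big|_{u=F(p,0)x},\label{cross}
\end{gather}
where $b$ is a smooth function of $(p_{11},p_{22})$.

\section{Reduction to a differential-algebraic Riccati equation}
\label{sec:equiv}

On the subspace $\{a_2=0\}$, the form $H$ with $\delta=0$ coincides with
\[
H_{\rm red}=\ell+2\ip{p_{11}x_1}{a_1}+\ip{p_{11}\sigma_1}{\sigma_1}
+\ip{p_{22}\sigma_2}{\sigma_2},
\]
which does not contain $p_{12}$. On this subspace
$x_2=-A_{22}^{-1}(A_{21}x_1+B_2u)$, so $H_{\rm red}$ is a quadratic form in
$(x_1,u)$. When its $u$-block $\Delta_{\rm red}$ is positive definite, define
$\Phi\in\Sym^{n_1}$ by
\begin{equation}\label{Phi}
\ip{\Phi(p_{11},p_{22})x_1}{x_1}=\min_{(x_2,u):\,a_2=0}H_{\rm red}.
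\end{equation}
The \emph{reduced DARE} is
\begin{equation}\label{DARE}
\dot{\bar p}_{11}=\Phi(\bar p_{11},\bar p_{22}),\qquad
G_{22}(\bar p,0)=0,\qquad \bar p_{11}(0)=0,
\end{equation}
subject to $\Delta>0$ and $\Delta_{\rm red}>0$. This is system (4.2) of
\cite{GTYZ} in reversed time: the matrices (4.1) of that paper are the
coefficients of $a_1,\sigma_1,\sigma_2,\ell$ after the substitution for $x_2$.

\begin{theorem}\label{equiv}
Let $A_{22}$ be invertible and let $\delta=0$. Suppose that, at
$(p_{11},p_{22})$, we have $\Delta>0$, $G_{22}=0$ and $M$ invertible. Then
$G_{12}=0$ if and only if $p_{12}=-bM^{-1}$. For this $p_{12}$ we have
$\Delta_{\rm red}>0$ and $G_{11}=\Phi$. Consequently \eqref{reduced} and
\eqref{DARE} are equivalent as long as $M$ is invertible.
\end{theorem}

\begin{proof}
The first claim is \eqref{structure}. If $G_{12}$ and $G_{22}$ vanish, then
\eqref{HG} gives
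\[
H_{\rm red}=\ip{G_{11}x_1}{x_1}+|u-Fx|_\Delta^2\qquad\text{on }\{a_2=0\}.
\]
For $u=Fx$ the constraint reads $(A_{21}+B_2F_1)x_1+Mx_2=0$, and it has exactly
one solution $x_2$. So the minimum in \eqref{Phi} equals
$\ip{G_{11}x_1}{x_1}$ and is attained at a single point, which forces
$\Delta_{\rm red}>0$.
\end{proof}

\section{Well-posedness of the reduced system}\label{sec:well}

We begin with the algebraic equation. Write $\Gamma_\pi(Z)$ for $G_{22}(p,0)$
at $(p_{11},p_{22})=(\pi,Z)$.

\begin{lemma}\label{fast}
Let Assumption~\ref{ass} hold. For each $\pi\in\cU$, the map $\Gamma_\pi$ has
exactly one zero $h(\pi)$ in $\Sym^{n_2}_+$. Moreover:
\begin{enumerate}
\item The function $h$ is smooth and non-decreasing, and
$|h(\pi)|\le K(1+|\pi|)$.
\item If $\gamma>0$ and $\gamma h(\pi)\le\lambda I$, the solution of
$Z'=\Gamma_\pi(Z)$, $Z(0)=0$, satisfies
\[
(1-e^{-\gamma\tau})h(\pi)\le Z(\tau)\le h(\pi),\qquad\tau\ge0.
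\]
\item We have $h(\pi)>0$. At $(\pi,h(\pi))$, the maps $M$ and $\cL$ are
Hurwitz and $\cL h(\pi)\le-\lambda I$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{H}, $\Gamma_\pi$ is the Riccati operator for the drift $a_2$, the
diffusion $\sigma_2$ and the cost $\ell+\ip{\pi\sigma_1}{\sigma_1}$, all taken
at $x_1=0$. Lemma~\ref{comparison} applies by \eqref{coercive}. Formula
\eqref{value} shows that $Z(\tau)$ is non-negative and non-decreasing in both
$\tau$ and $\pi$. Taking $u=0$ and using $L^2$-stability gives
$|Z(\tau)|\le K(1+|\pi|)$. Hence $Z(\tau)$ has a limit $h=h(\pi)$, necessarily
a zero of $\Gamma_\pi$, with the monotonicity and growth stated in (1).

Let $Z_*\ge0$ be any zero of $\Gamma_\pi$. Take $\gamma>0$ with
$\gamma Z_*\le\lambda I$, and put $\theta(\tau)=1-e^{-\gamma\tau}$. Since
$\Gamma_\pi$ is concave and $\Gamma_\pi(0)\ge\lambda I$,
\[
\Gamma_\pi(\theta Z_*)\ge(1-\theta)\lambda I
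\ge(1-\theta)\gamma Z_*=(\theta Z_*)' .
\]
Lemma~\ref{comparison}(1), applied to $\theta Z_*$ and to the constant curve
$Z_*$, yields $\theta Z_*\le Z\le Z_*$. This proves both $Z_*=h$ and (2).

Evaluate \eqref{H} and \eqref{HG} at $(\pi,h)$ with $\delta=0$, $x_1=0$ and
$u=F_2x_2$. This gives
\[
\ip{(\cL h)x_2}{x_2}=-\ell-\ip{\pi\sigma_1}{\sigma_1}\le-\lambda|x_2|^2 .
\]
In particular $M^*h+hM\le-\lambda I$, so $h$ has trivial kernel and $M$ is
Hurwitz. If $d\xi=M\xi\,d\tau+N\xi\,dW$ and $\xi(0)=x_2$, then
$\frac{d}{d\tau}\E\ip{h\xi}{\xi}\le-\lambda\E|\xi|^2$, so $\E|\xi|^2$ decays
exponentially. As $\ip{(e^{\tau\cL}Y)x_2}{x_2}=\E\ip{Y\xi(\tau)}{\xi(\tau)}$
for all $Y\in\Sym^{n_2}$, the map $\cL$ is Hurwitz. This proves (3).

Finally, $\cL$ is the derivative of $\Gamma_\pi$ at $h$, by
\eqref{structure}. The implicit function theorem gives a smooth local branch of
positive definite zeros. By uniqueness this branch is $h$.
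\end{proof}

\begin{theorem}\label{wellposed}
Let Assumption~\ref{ass} hold. The reduced system \eqref{reduced} has exactly
one solution $\bar p$ on $[0,T]$ with $\bar p_{11}\ge0$ and $\bar p_{22}\ge0$,
and the same is true of the reduced DARE \eqref{DARE}. This solution is smooth
and satisfies $\bar p_{22}=h(\bar p_{11})\ge h(0)>0$. Along it, $M$ and $\cL$
are Hurwitz and $\cL\bar p_{22}\le-\lambda I$.
\end{theorem}

\begin{proof}
By Lemma~\ref{fast} and Theorem~\ref{equiv}, such solutions correspond to
non-negative solutions $\pi=\bar p_{11}$ of
\[
\dot\pi=\Psi(\pi):=\Phi(\pi,h(\pi)),\qquad\pi(0)=0,
\]
and $\Psi$ is smooth on the open set $\cU$. It suffices to show that the unique
maximal solution is non-negative and global.

If $\pi x_1=0$, then \eqref{Phi} and \eqref{coercive} give
$\ip{\Psi(\pi)x_1}{x_1}\ge\lambda|x_1|^2$. Hence $\pi(s)>0$ for small $s>0$. At
a first positive time where $\pi$ is singular, a kernel vector $x_1\ne0$ would
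satisfy $\ip{\dot\pi x_1}{x_1}\le0$, contradicting the same inequality. So
$\pi\ge0$ throughout.

Choosing $u=0$ in \eqref{Phi} and using Lemma~\ref{fast}(1) gives
$\Psi(\pi)\le K(1+|\pi|)I$. Therefore $\frac{d}{ds}\tr\pi\le K(1+\tr\pi)$, and
on bounded intervals $\pi$ stays in a compact subset of
$\Sym^{n_1}_+\subset\cU$.
\end{proof}

\section{Convergence and the sharp rate}\label{sec:conv}

From now on $\bar p$ is the solution in Theorem~\ref{wellposed}. Let
$g=G-\Pi_0G$, that is, $G$ with its slow block replaced by zero. Put
\[
G^{(1)}(p;q)=\frac{d}{d\delta}G(p+\delta q,\delta)\Big|_{\delta=0}
=\partial_pG(p,0)q+\partial_\delta G(p,0),
\]
and define $g^{(1)}$ in the same way. A prime denotes differentiation in the
fast time $\tau\ge0$. The boundary layer $\hat p(\tau)$ and the correctors
$\bar q(s)$ and $\hat q(\tau)$ are defined by
\begin{align}
\hat p'&=g(\bar p(0)+\hat p,0),
&\hat p(0)&=-\bar p(0),\label{layer}\\
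\Pi_0\dot{\bar q}&=G^{(1)}(\bar p;\bar q),
&\bar q_{11}(0)&=0,\label{corr}\\
\hat q'&=g^{(1)}(\bar p(0)+\hat p;\,\bar q(0)+\hat q),
&\hat q(0)&=-\bar q(0).\label{layercorr}
\end{align}
The slow blocks of $\hat p$ and $\hat q$ are identically zero. Equation
\eqref{layer} is the boundary-layer problem used in
\cite[Theorem~6.2]{GTYZ}.

\begin{lemma}\label{layers}
Let Assumption~\ref{ass} hold. Problems \eqref{layer}--\eqref{layercorr} have
unique smooth solutions for $s\in[0,T]$ and $\tau\ge0$, and
\[
-h(0)\le\hat p_{22}\le0,\qquad
|\hat p(\tau)|+|\hat q(\tau)|\le Ke^{-\gamma\tau}.
\]
\end{lemma}

\begin{proof}
Let $\cJ(p)$ be the derivative of $g(p,0)$ with respect to the fast blocks. By
\eqref{structure} it is block triangular, with diagonal blocks $Y\mapsto YM$
and $\cL$. Hence $\cJ(\bar p(s))$ is Hurwitz. The fast part of \eqref{corr}
therefore determines $(\bar q_{12},\bar q_{22})$ as an affine function of
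$\bar q_{11}$, smooth in $s$. The slow part is then a linear differential
equation for $\bar q_{11}$.

Lemma~\ref{fast}(2) with $\pi=0$ gives
$-e^{-\gamma\tau}h(0)\le\hat p_{22}\le0$. By \eqref{structure} and
$g(\bar p(0),0)=0$, the block $y=\hat p_{12}$ then solves a linear equation of
the form
\begin{equation}\label{linear}
y'=\bigl(\mathcal A+O(e^{-\gamma\tau})\bigr)y+O(e^{-\gamma\tau}),
\qquad\mathcal A\text{ Hurwitz}.
\end{equation}
Solutions of \eqref{linear} decay exponentially, because a quadratic Lyapunov
function $v$ for $\mathcal A$ satisfies $v'\le-cv+Ke^{-2\gamma\tau}$ along them
for large $\tau$. Finally, $g^{(1)}(\bar p(0);\bar q(0))=0$, so
\eqref{layercorr} reads $\hat q'=\cJ(\bar p(0)+\hat p)\hat q+O(|\hat p|)$.
This again has the form \eqref{linear}.
\end{proof}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold and let $T>0$. There are $K,\epsilon^*>0$ such
that, for $0<\epsilon<\epsilon^*$ and $s\in[0,T]$,
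\[
\Bigl|\,p^\epsilon(s)-\bar p(s)-\hat p(s/\epsilon)
-\sqrt\epsilon\,\bigl[\bar q(s)+\hat q(s/\epsilon)\bigr]\Bigr|\le K\epsilon .
\]
\end{theorem}

\begin{proof}
Put $\bar w=\bar p+\delta\bar q$, $\hat w=\hat p+\delta\hat q$ and
$w(s)=\bar w(s)+\hat w(s/\epsilon)$, so that $w(0)=0$. We must show that
$p^\epsilon-w=O(\epsilon)$.

Let $\mathcal K$ be the closed convex hull of the matrices $\bar p(s)$ and
$\bar p(s)+\hat p(\tau)$, for $s\in[0,T]$ and $\tau\ge0$. It is compact. Its
elements have non-negative diagonal blocks, since
$\bar p_{22}\ge h(0)\ge-\hat p_{22}$. So on a fixed convex neighbourhood of
$\mathcal K\times\{0\}$ we have $\Delta\ge R/2$, and $G$ and $F$ have bounded
derivatives of every order. For small $\epsilon$, all the Taylor estimates
below take place in this neighbourhood.

\smallskip
\emph{Step 1: the residual.} Taylor's formula in $\delta$, together with
\eqref{reduced} and \eqref{layer}--\eqref{layercorr}, gives
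\begin{equation}\label{taylor}
\Pi_0\dot{\bar w}=G(\bar w,\delta)+O(\epsilon),\qquad
\hat w'=g(\bar w(0)+\hat w,\delta)+O(\epsilon).
\end{equation}
In particular $g(\bar w(s),\delta)=O(\epsilon)$ for all $s$. With $\hat w$
evaluated at $s/\epsilon$, the second difference
\[
g(\bar w(s)+\hat w,\delta)-g(\bar w(0)+\hat w,\delta)
-g(\bar w(s),\delta)+g(\bar w(0),\delta)
\]
has norm at most
$K|\bar w(s)-\bar w(0)|\,|\hat w|\le Kse^{-\gamma s/\epsilon}\le K\epsilon$.
Hence $g(w,\delta)=\hat w'+O(\epsilon)$. The fast blocks of
$\Pi_\epsilon\dot w$ are also those of $\hat w'+O(\epsilon)$. So the residual
$r=\Pi_\epsilon\dot w-G(w,\delta)$ has fast blocks $O(\epsilon)$.

By \eqref{taylor}, its slow block is
$r_{11}=O(\epsilon+e^{-\gamma s/\epsilon})$, whose integral is $O(\epsilon)$.
Let $\tilde p(s)$ be $w(s)$ with $\int_0^sr_{11}$ subtracted from the slow
block. Then
\begin{equation}\label{residual}
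\tilde p=w+O(\epsilon),\qquad\tilde p(0)=0,\qquad
\Pi_\epsilon\dot{\tilde p}=G(\tilde p,\delta)+O(\epsilon).
\end{equation}
It remains to prove that $y=p^\epsilon-\tilde p$ is $O(\epsilon)$.

\smallskip
\emph{Step 2: the diagonal blocks.} By \eqref{residual},
Lemma~\ref{comparison}(2) applies to $\tilde P=\Pi_\epsilon\tilde p$ with
$\theta=K\epsilon\le\frac12$. It gives
$\pm\Pi_\epsilon y\le\theta P^\epsilon\le2\theta\,\Pi_\epsilon\tilde p$.
Multiplying on both sides by $\operatorname{diag}(I,\delta^{-1}I)$, we get
\[
\pm\begin{pmatrix}y_{11}&\delta y_{12}\\\delta y_{12}^*&y_{22}\end{pmatrix}
\le2\theta\begin{pmatrix}\tilde p_{11}&\delta\tilde p_{12}\\
\delta\tilde p_{12}^*&\tilde p_{22}\end{pmatrix}\le K\epsilon I .
\]
Therefore
\begin{equation}\label{diag}
|y_{11}|+\delta|y_{12}|+|y_{22}|\le K\epsilon .
\end{equation}
In particular $p^\epsilon$ lies within $O(\delta)$ of $\mathcal K$.

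\smallskip
\emph{Step 3: the off-diagonal block.} By \eqref{full} and \eqref{residual},
\[
\epsilon\dot y_{12}
=G_{12}(p^\epsilon,\delta)-G_{12}(\tilde p,\delta)+O(\epsilon).
\]
On the segment from $\tilde p(s)$ to $p^\epsilon(s)$, the derivative
$\partial_pG_{12}(\cdot,\delta)$ differs from $\partial_pG_{12}(\bar p(s),0)$
by $O(\delta+e^{-\gamma s/\epsilon})$. So \eqref{structure} and \eqref{diag}
give, with $M$ evaluated at $\bar p(s)$,
\[
\epsilon\dot y_{12}=y_{12}M
+O\bigl(\epsilon+e^{-\gamma s/\epsilon}|y_{12}|\bigr).
\]
Let $v=\tr(y_{12}\,\bar p_{22}^{-1}y_{12}^*)$, which is comparable to
$|y_{12}|^2$. From $\cL\bar p_{22}\le-\lambda I$ we get
$M\bar p_{22}^{-1}+\bar p_{22}^{-1}M^*\le-\lambda\bar p_{22}^{-2}$. As
$\bar p_{22}^{-1}$ has a bounded derivative, Young's inequality gives, for
small $\epsilon$,
\[
\epsilon\dot v\le(-c+Ke^{-\gamma s/\epsilon})v+K\epsilon^2,\qquad v(0)=0 .
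\]
Since $\epsilon^{-1}\int_0^\infty e^{-\gamma s/\epsilon}ds=1/\gamma$, an
integrating factor yields $v\le(K/c)e^{K/\gamma}\epsilon^2$. Thus
$y_{12}=O(\epsilon)$.
\end{proof}

\begin{corollary}\label{sharp}
Let Assumption~\ref{ass} hold and put
$\eta(\epsilon)=\sup_{s\in[0,T]}|p^\epsilon(s)-\bar p(s)-\hat p(s/\epsilon)|$.
\begin{enumerate}
\item If $\bar q\equiv0$ and $\hat q\equiv0$, then
$\eta(\epsilon)=O(\epsilon)$, which is \eqref{claim}. This is the case, for
instance, if $\sigma_1\equiv0$ or $\sigma_2\equiv0$.
\item Otherwise $c\sqrt\epsilon\le\eta(\epsilon)\le K\sqrt\epsilon$ for all
small $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, $\eta(\epsilon)=\sqrt\epsilon\,\kappa_\epsilon+O(\epsilon)$,
where $\kappa_\epsilon=\sup_s|\bar q(s)+\hat q(s/\epsilon)|\le K$. Fixing
$s>0$ gives $\liminf_{\epsilon\to0}\kappa_\epsilon\ge|\bar q(s)|$. Taking
$s=\epsilon\tau$ gives
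$\liminf_{\epsilon\to0}\kappa_\epsilon\ge|\bar q(0)+\hat q(\tau)|$. So the
lower limit is positive unless both correctors vanish. If $\sigma_1\equiv0$ or
$\sigma_2\equiv0$, then $\partial_\delta G(\cdot,0)=0$ by \eqref{cross}, and
$\bar q=0$, $\hat q=0$ solve \eqref{corr} and \eqref{layercorr}.
\end{proof}

The second alternative does occur.

\begin{example}\label{example}
Take $n_1=n_2=k=1$ and
\[
dX_1=X_1\,dW,\qquad
dX_2=-\frac1\epsilon X_2\,dt+\frac1{\sqrt\epsilon}X_1\,dW,\qquad
\ell=x_1^2+2x_1x_2+2x_2^2+u^2 .
\]
Assumption~\ref{ass} holds, and the full system is
\[
\dot p_{11}=1+p_{11}+2\sqrt\epsilon\,p_{12}+p_{22},\qquad
\epsilon\dot p_{12}=1-p_{12},\qquad
\epsilon\dot p_{22}=2-2p_{22}.
\]
Hence $p^\epsilon_{12}=1-e^{-s/\epsilon}$, $p^\epsilon_{22}=1-e^{-2s/\epsilon}$
and
\[
p^\epsilon_{11}(s)=\int_0^se^{s-t}\bigl(2+2\sqrt\epsilon
-2\sqrt\epsilon\,e^{-t/\epsilon}-e^{-2t/\epsilon}\bigr)dt
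=2(1+\sqrt\epsilon)(e^s-1)+O(\epsilon).
\]
On the other hand $\bar p_{11}(s)=2(e^s-1)$. So \eqref{claim} fails, and
\[
V^\epsilon(x)-\tfrac12\bar p_{11}(T)x_1^2
=\sqrt\epsilon\,(e^T-1)x_1^2+O(\epsilon|x|^2).
\]
This contradicts the rate stated in Theorem~6.2, Corollary~6.3 and Theorem~7.4
of \cite{GTYZ}.
\end{example}

\section{The reduced feedback and the value function}\label{sec:control}

The feedback proposed in \cite{GTYZ} is
$\bar u^\epsilon(t)=F(\bar p(T-t),0)X(t)$. Its gain does not depend on
$\epsilon$. The loss it incurs is quadratic in the error of the gain, so the
terms of order $\sqrt\epsilon$ cost only $O(\epsilon)$. We first bound the
state.

\begin{lemma}\label{moments}
Let Assumption~\ref{ass} hold. For all small $\epsilon$, the solution of
\eqref{states} under $\bar u^\epsilon$ satisfies
$\sup_{t\in[0,T]}\E|X(t)|^2\le K|x|^2$.
\end{lemma}

\begin{proof}
Let $m_1(t)=\E|X_1|^2$ and $m_2(t)=\E\ip{\bar p_{22}(T-t)X_2}{X_2}$. The latter
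is comparable to $\E|X_2|^2$. By It\^o's formula and
$\cL\bar p_{22}\le-\lambda I$, for small $\epsilon$,
\begin{align*}
\frac{dm_1}{dt}&\le K(m_1+m_2),\\
\epsilon\frac{dm_2}{dt}&\le(K\epsilon-\lambda)\E|X_2|^2
+K\,\E\bigl[|X_1||X_2|+|X_1|^2\bigr]\le-cm_2+Km_1 .
\end{align*}
Put $\mu(t)=\max_{[0,t]}m_1$. The second inequality gives
$m_2(t)\le m_2(0)+K\mu(t)$. The first then gives
$\mu(t)\le K|x|^2+K\int_0^t\mu$, and Gronwall's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{control}
Let Assumption~\ref{ass} hold and let $T>0$. For all small $\epsilon$ and all
$x\in\R^n$,
\begin{gather}
0\le J^\epsilon(x;\bar u^\epsilon)-V^\epsilon(x)\le K\epsilon|x|^2,
\label{nearopt}\\
\Bigl|V^\epsilon(x)-\tfrac12\bigl\langle
\bigl(\bar p_{11}(T)+\sqrt\epsilon\,\bar q_{11}(T)\bigr)x_1,x_1
\bigr\rangle\Bigr|\le K\epsilon|x|^2 .\label{valueexp}
\end{gather}
\end{theorem}

\begin{proof}
By Theorem~\ref{main} and Lemma~\ref{layers}, $\Delta(p^\epsilon,\delta)$ is
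bounded and
\[
|F(p^\epsilon(s),\delta)-F(\bar p(s),0)|\le K(\delta+e^{-\gamma s/\epsilon}).
\]
Use \eqref{ito} with $\tilde P=P^\epsilon$, $s=T$ and $u=\bar u^\epsilon$.
Together with Lemma~\ref{moments}, it gives
\[
0\le J^\epsilon(x;\bar u^\epsilon)-V^\epsilon(x)
\le K|x|^2\int_0^T(\epsilon+e^{-2\gamma s/\epsilon})\,ds\le K\epsilon|x|^2 .
\]
This is \eqref{nearopt}. For \eqref{valueexp}, insert Theorem~\ref{main} into
$V^\epsilon(x)=\frac12\ip{(\Pi_\epsilon p^\epsilon(T))x}{x}$ and recall that
$\hat p_{11}=\hat q_{11}=0$.
\end{proof}

\end{document}
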